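# One Sampled Gradient: A Short Convergence Proof for Asynchronous Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The FederatedScope paper proves that asynchronous federated training on a smooth, strongly convex objective converges linearly up to an error that depends on the staleness. Most of that proof is spent estimating nested sums over rounds, clients and local steps. We give a short proof that avoids these estimates by following a single gradient, drawn at random from the current round. Server updates and local displacements are both controlled by conditional expectations of this gradient, so one triangle inequality handles staleness and client drift together. The proof gives the same contraction factor for the same learning rates, with an error term at most one third of the original.

## 1 Introduction

In asynchronous federated learning (FL), the server aggregates updates that clients have computed from outdated models. The main theoretical result of the FederatedScope paper, Proposition 1 of Xie et al. [12], bounds the expected suboptimality of the last global model in such a procedure. Any proof has to deal with three departures from ordinary stochastic gradient descent (SGD).

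(1) **Partial Participation.** A round involves only some of the clients, and their objectives differ.

(2) **Local Training.** Each client takes several steps, so its gradients are evaluated away from the model it received.

(3) **Staleness.** That model may itself be several rounds old.

The proof in [12] averages over the local trajectories of all clients, including those absent from the round. It also expands three squared sums: one for the server update, one for local training and one for staleness. We instead draw one of the gradients that the server actually uses. Its client is uniformly distributed, and its evaluation point lies a few short moves from the current model. With these two facts, the textbook argument for SGD goes through.

**Contributions.** (1) We prove the proposition of [12] from one short lemma and two further displays. Appendix A contains the whole proof, which cites no convergence result. (2) The same argument replaces the factor $3(\sigma_l^2+\sigma_g^2+C)$ by $\sigma_l^2+C$, and it needs the gradients to be bounded only in mean square along the run.

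## 2 Preliminary

### 2.1 Problem Definition

As in Appendix A of [12], $M$ clients minimize $F=\frac1M\sum_{i=1}^M F_i$ over $\mathbb R^d$. We write $|\cdot|$ for the Euclidean norm and $[Q]=\{1,\dots,Q\}$.

In round $t$, the server aggregates the updates of a nonempty set $\mathcal S^{(t)}$ of clients. A client $i\in\mathcal S^{(t)}$ with staleness $\tau_i\in\{0,\dots,t\}$ has computed stochastic gradients $g_{i,1},\dots,g_{i,Q}$ at the points

$$
y_{i,q}=\theta^{(t-\tau_i)}-\eta\sum_{p<q}g_{i,p},\qquad q\in[Q]. \tag{1}
$$

The index $t$ is suppressed in $\tau_i$, $y_{i,q}$ and $g_{i,q}$. The server then sets

$$
\theta^{(t+1)}=\theta^{(t)}+\Delta^{(t)},\qquad
\Delta^{(t)}=-\frac{\eta}{|\mathcal S^{(t)}|}\sum_{i\in\mathcal S^{(t)}}\sum_{q=1}^Q g_{i,q}. \tag{2}
$$

We assume the following in every round $t<T$.

**Assumption 1 (Smoothness).** Each $\nabla F_i$ is $L$-Lipschitz. In particular, $F(x+h)\le F(x)+\langle\nabla F(x),h\rangle+\frac L2|h|^2$ for all $x,h$.

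**Assumption 2 (Convexity).** For some $\mu>0$ and all $x,h$, we have $F(x+h)\ge F(x)+\langle\nabla F(x),h\rangle+\frac\mu2|h|^2$. The minimizer of $F$ is denoted by $\theta^{(*)}$.

**Assumption 3 (Unbiasedness).**

- (a) Given $\theta^{(t)}$, the weight $\mathbf 1\{i\in\mathcal S^{(t)}\}/|\mathcal S^{(t)}|$ of each client has mean $1/M$.
- (b) Given $(\theta^{(t)},\mathcal S^{(t)},y_{i,q})$ with $i\in\mathcal S^{(t)}$, the gradient $g_{i,q}$ has mean $\nabla F_i(y_{i,q})$.

**Assumption 4 (Bounded variance and gradients).** Under the conditioning in 3(b), $|g_{i,q}-\nabla F_i(y_{i,q})|^2$ has mean at most $\sigma_l^2$. The average of $|\nabla F_i(y_{i,q})|^2$ over $(i,q)\in\mathcal S^{(t)}\times[Q]$ has expectation at most $C$.

**Assumption 5 (Bounded staleness).** $\tau_i\le\tau_{\max}$ for every $i\in\mathcal S^{(t)}$.

**Relation to the original hypotheses.** The proof in [12] uses all of these conditions, although two are implicit there. It applies smoothness to each $F_i$ when bounding its term $H_2$. It also takes the client to be uniform, and the gradient unbiased, given the history when evaluating its term $H_1$. Appendix B shows that the bound fails without client smoothness or without uniform participation. We do not need the further assumption of [12] that $\frac1M\sum_i|\nabla F_i-\nabla F|^2\le\sigma_g^2$.

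The gradient bound in [12] reads $|\nabla F_i|^2\le C$. Imposed on all of $\mathbb R^d$, it would make the proposition vacuous, because strong convexity forces $|\nabla F(\theta)|\ge\mu|\theta-\theta^{(*)}|$. This conflict is well known [8], and our proof does not exploit it. Assumption 4 is weaker and concerns only the points visited. Since Lipschitz gradients grow at most linearly, a finite $C$ exists for every $T$ whenever $\theta^{(0)}$ is square integrable.

### 2.2 Related Works

**Comparisons with analyses of asynchronous FL.** The closest proofs are those of [12] and of FedBuff [7], on which [12] builds. The FedBuff bound concerns time-averaged gradient norms, and it already contains the three-term variance factor and the quadratic dependence on staleness. Toghani and Uribe [11] remove its bounded-gradient hypothesis through a longer argument, assuming client smoothness and uniform arrivals explicitly. FedAT [2] obtains a linear rate by assuming that the aggregated update is aligned with the true gradient. In our setting, that alignment must be proved, up to an additive error.

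**Comparisons with biased and delayed SGD.** Our outer argument combines smoothness with the Polyak–Łojasiewicz inequality and is classical [9, 5]. The shortest version we know that allows bias is due to Ajalloeian and Stich [1], and our final recursion has the same form as theirs. Their theorem requires a step size at most $1/L$ and a bias bounded in terms of the current point, and they note that delayed gradients fall outside it.

Viewing delay as a perturbation of the evaluation point is the idea of Mania et al. [6]. The delayed-SGD bounds in [10, 3] restrict the step size in terms of the delay. Zheng, Javidi and Touri [13, Corollary 8] allow every step size below $1/\mu$, but they have no local steps and bound the squared distance to the optimum. Converting that bound to function values costs a factor $L/\mu$ in the initial term.

Representing an average by a random index is also a familiar device, used for instance to select the output iterate in [4]. Here it replaces the separate estimates for aggregation, local training and staleness.

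## 3 Design of the Proof

### 3.1 Overview

Let $g$ be a uniformly chosen gradient among those aggregated in round $t$, and let $y$ be the point where it was computed. Put $\gamma=Q\eta$ and $G^2=\sigma_l^2+C$. The proof has two steps.

(1) **Bound the Distance.** One can travel from $\theta^{(t)}$ to $y$ by undoing at most $\tau_{\max}$ server updates and then making one local displacement. Each of these moves has root mean square length at most $\gamma G$.

(2) **Take One SGD Step.** The server update is the average of $-\gamma g$ over the draw. By smoothness, $g$ estimates $\nabla F(\theta^{(t)})$ with a bias of at most $L$ times the distance travelled.

### 3.2 Convergence Result

**Proposition 1.** *Under Assumptions 1–5, if $0<\mu Q\eta<1$, then*

$$
\mathbb E\big[F(\theta^{(T)})-F(\theta^{(*)})\big]\le(1-\mu Q\eta)^T\,\mathbb E\big[F(\theta^{(0)})-F(\theta^{(*)})\big]+B, \tag{3}
$$

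*where*

$$
B=\frac{LQ\eta}{2\mu}\,(\sigma_l^2+C)\,\big[\eta QL(\tau_{\max}+1)^2+1\big].
$$

The proof is in Appendix A. Since $(\tau_{\max}+1)^2\le2(\tau_{\max}^2+1)$, we have

$$
3B\le\frac{3LQ\eta}{\mu}\,(\sigma_l^2+\sigma_g^2+C)\Big[\eta QL(\tau_{\max}^2+1)+\frac12\Big].
$$

The right-hand side is the error term of [12], so (3) implies their proposition over its whole range of parameters.

**Extensions.** Unequal data sizes give an objective $F=\sum_i p_iF_i$. Suppose the server uses convex weights $w_i$ with $\mathbb E[w_i\mid\theta^{(t)}]=p_i$. In Assumptions 3(b) and 4, condition on these weights and average with them. The proof is then unchanged, except that client $i$ is drawn with probability $w_i$.

## 4 Conclusions

The FederatedScope bound follows from the ordinary SGD argument applied to one randomly drawn gradient per round. Local training and staleness enter only through the distance from that gradient's evaluation point to the current model. Bounding this distance in root mean square avoids expanding any squared sum and also lowers the error term.

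## References

[1] A. Ajalloeian and S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

[2] Z. Chai, Y. Chen, A. Anwar, L. Zhao, Y. Cheng, and H. Rangwala. FedAT: A high-performance and communication-efficient federated learning system with asynchronous tiers. arXiv:2010.05958, 2020.

[3] H. J. Choi, W. Choi, and J. Seok. Non-ergodic linear convergence property of the delayed gradient descent under the strongly convexity and the Polyak-Łojasiewicz condition. arXiv:2308.11984, 2023.

[4] S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization* 23(4), 2013.

[5] H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak-Łojasiewicz condition. *ECML PKDD*, 2016.

[6] H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran, and M. I. Jordan. Perturbed iterate analysis for asynchronous stochastic optimization. arXiv:1507.06970, 2015.

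[7] J. Nguyen, K. Malik, H. Zhan, A. Yousefpour, M. Rabbat, M. Malek, and D. Huba. Federated learning with buffered asynchronous aggregation. *AISTATS*, 2022. arXiv:2106.06639.

[8] L. M. Nguyen, P. H. Nguyen, M. van Dijk, P. Richtárik, K. Scheinberg, and M. Takáč. SGD and Hogwild! Convergence without the bounded gradients assumption. arXiv:1802.03801, 2018.

[9] B. T. Polyak. Gradient methods for the minimisation of functionals. *USSR Computational Mathematics and Mathematical Physics* 3(4), 1963.

[10] S. U. Stich and S. P. Karimireddy. The error-feedback framework: Better rates for SGD with delayed gradients and compressed communication. arXiv:1909.05350, 2019.

[11] M. T. Toghani and C. A. Uribe. Unbounded gradients in federated learning with buffered asynchronous aggregation. arXiv:2210.01161, 2022.

[12] Y. Xie, Z. Wang, D. Gao, D. Chen, L. Yao, W. Kuang, Y. Li, B. Ding, and J. Zhou. FederatedScope: A flexible federated learning platform for heterogeneity. arXiv:2204.05011, 2022.

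[13] X. Zheng, T. Javidi, and B. Touri. Convex and non-convex federated learning with stale stochastic gradients: Diminishing step size is all you need. arXiv:2603.02639, 2026.

## A Convergence Analysis

Write $\gamma=Q\eta$, $G^2=\sigma_l^2+C$ and $\|X\|=(\mathbb E|X|^2)^{1/2}$. Let $\mathcal R$ denote the entire run of the algorithm.

Fix a round $t<T$. Given $\mathcal R$, draw $(I,J)$ uniformly from $\mathcal S^{(t)}\times[Q]$, and set $g=g_{I,J}$, $y=y_{I,J}$ and $\theta=\theta^{(t)}$. The draw depends on the run only through $\mathcal S^{(t)}$, so conditioning on it preserves the conditional moments in Assumptions 3(b) and 4. By Assumption 3(a), $I$ is uniform on $[M]$ given $\theta$. Hence

$$
\mathbb E[g\mid\theta,I,y]=\nabla F_I(y),\qquad \mathbb E[\nabla F_I(\theta)\mid\theta]=\nabla F(\theta), \tag{4}
$$

and $\|g\|^2=\|g-\nabla F_I(y)\|^2+\|\nabla F_I(y)\|^2\le G^2$.

**Lemma 1.** *In every round, $\|\Delta^{(t)}\|\le\gamma G$ and $\|y-\theta\|\le(\tau_{\max}+1)\gamma G$.*

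*Proof.* By (2) and (1),

$$
\Delta^{(t)}=-\gamma\,\mathbb E[g\mid\mathcal R],\qquad
|y-\theta^{(t-\tau_I)}|\le\eta\sum_{q=1}^Q|g_{I,q}|=\gamma\,\mathbb E\big[\,|g|\;\big|\;\mathcal R,I\big]. \tag{5}
$$

Conditional expectation does not increase $\|\cdot\|$, so both quantities have norm at most $\gamma G$. This holds in every round. By Assumption 5,

$$
|y-\theta|\le|y-\theta^{(t-\tau_I)}|+\sum_{s=\max(0,\,t-\tau_{\max})}^{t-1}|\Delta^{(s)}|,
$$

and the triangle inequality for $\|\cdot\|$ gives the second claim. ∎

*Proof of Proposition 1.* Let $e_t=\mathbb E[F(\theta^{(t)})-F(\theta^{(*)})]$. We may assume $e_0<\infty$. Then $\theta^{(0)}$ is square integrable by strong convexity, and Lemma 1 makes all the expectations below finite.

Put $a=\nabla F(\theta)$ and $b=\nabla F_I(y)-\nabla F_I(\theta)$. Assumption 1 gives $|b|\le L|y-\theta|$. Minimizing both sides of Assumption 2 over $h$ gives the Polyak–Łojasiewicz inequality $|a|^2\ge2\mu\,(F(\theta)-F(\theta^{(*)}))$. So, by (4) and $|a+b|^2\ge0$,

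$$
\mathbb E\langle a,g\rangle=\mathbb E\langle a,a+b\rangle\ge\tfrac12\|a\|^2-\tfrac12\|b\|^2\ge\mu e_t-\tfrac{L^2}2\|y-\theta\|^2 .
$$

Since $a$ is determined by $\mathcal R$, (5) gives $\mathbb E\langle a,\Delta^{(t)}\rangle=-\gamma\,\mathbb E\langle a,g\rangle$. Smoothness and Lemma 1 now yield

$$
\begin{aligned}
e_{t+1}&\le e_t-\gamma\,\mathbb E\langle a,g\rangle+\tfrac L2\|\Delta^{(t)}\|^2\\
&\le(1-\mu\gamma)e_t+\tfrac12L\gamma^2G^2\big[L\gamma(\tau_{\max}+1)^2+1\big]\\
&=(1-\mu\gamma)e_t+\mu\gamma B .
\end{aligned}
$$

As $0<\mu\gamma<1$, induction gives $e_T-B\le(1-\mu\gamma)^T(e_0-B)$, which implies (3). ∎

## B Examples on the Implicit Hypotheses

These examples are not part of the proof. They show that, when gradients are bounded along the run, the bound of [12] needs both uniform participation and client smoothness.

In both examples, $d=1$, $M=2$, $F(\theta)=\theta^2/2$, $L=\mu=1$, $\sigma_l=\tau_{\max}=0$ and $\theta^{(0)}=1$. The global model never moves, so its suboptimality stays at $1/2$. The constants $\sigma_g$ and $C$ do not depend on $\eta$, so the claimed bound falls below $1/2$ for small $\eta$ and large $T$.

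**Example 1 (Nonuniform participation).** Let $F_1(\theta)=\theta^2/2-\theta$ and $F_2(\theta)=\theta^2/2+\theta$, and aggregate only client 1. Every update vanishes because $F_1'(1)=0$. One may take $\sigma_g=1$ and $C=4$. △

**Example 2 (Only the average is $L$-smooth).** Let $Q=2$ and $0<\eta<1/2$, and aggregate both clients. Choose a continuous function $h$ with

$$
|h|\le4,\qquad h(1)=2,\qquad h(1-3\eta)=3\eta-4,\qquad h(1+\eta)=\eta.
$$

Define the objectives by $F_1'(\theta)=\theta+h(\theta)$, $F_2'(\theta)=\theta-h(\theta)$ and $F_1(0)=F_2(0)=0$. Starting from $1$, client 1 computes the gradients $3$ and $-3$, while client 2 computes $-1$ and $1$. Both updates vanish. All visited points lie in $[-2,2]$, so one may take $\sigma_g=4$ and $C=36$. △
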